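# The Exact Feasibility Threshold for Weakly Smooth MDPs with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov decision process (MDP) is *Weakly Smooth* of order $\nu$ if its Bellman optimality operator is bounded on $\mathcal C^\nu$. The published regret bounds for this family are exponential in the horizon $H$. We ask how much smoothness removes the exponential when the states fill a $d$-dimensional cube and there are finitely many actions, at least two. We prove that sublinear regret with polynomial dependence on $H$ is achievable if and only if

$$\nu>\nu_d:=\frac{d+3+\sqrt{(d-1)^2+16}}{4}.$$

The threshold comes from the maximum over actions, which creates kinks that the transition kernel must erase. Above $\nu_d$, a kernel that erases every kink also regularizes every Lipschitz function, so the optimal values have a Lipschitz constant independent of $H$. At and below $\nu_d$, oscillations can be hidden from all kinks at once, and every algorithm suffers linear regret for exponentially many episodes.

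## 1 Introduction

In episodic reinforcement learning (RL) with finitely many states, regret is polynomial in the horizon. With continuous states, this depends on the assumptions. Maran, Metelli, Papini and Restelli [3] call a family of MDPs *learnable* if it admits sublinear regret, and *feasible* if that regret is also polynomial in $H$.

They compare two assumptions on the Bellman optimality operator. In a *Mildly Smooth* MDP it maps bounded functions into $\mathcal C^\nu$, and they prove this family feasible. In a *Weakly Smooth* MDP [1] it only maps $\mathcal C^\nu$ into itself, which is Bellman completeness for a Hölder class. Each backup may then multiply the norm by a constant, and the bounds of [1, 2] are exponential in $H$. The second family is listed as unfeasible in [3] because of a lower bound for Lipschitz MDPs, that is, for $\nu=1$.

Weak Smoothness nevertheless contains some smoothing. A maximum of smooth functions has kinks, yet its expectation under the transition kernel must be smooth. We ask when this alone makes learning feasible. We study finite action sets, where the maximum is least expressive.

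**Our contributions.** *(i)* We introduce the *kink norm*, which measures how well maxima of smooth functions detect a signed measure. *(ii)* We show that kinks gain a power of the frequency over smooth test functions exactly when $\nu>\nu_d$. *(iii)* We deduce that Weakly Smooth MDPs are feasible exactly in this range. The critical case is settled too, and the threshold is the same for every finite number of actions $A\ge2$.

| $d$ | 1 | 2 | 3 | 4 | large |
|---|---|---|---|---|---|
| $\nu_d$ | $2$ | $\frac{5+\sqrt{17}}4$ | $\frac{3+\sqrt5}2$ | $3$ | $\frac{d+1}2+O(1/d)$ |

For example, three derivatives suffice in dimension three and fail in dimension four.

## 2 Background and set-up

**Markov decision processes.** The state space is $\mathcal S=[-1,1]^d$ and the action set is $\{1,\dots,A\}$, with $A\ge2$. Step $h\in[H]$ has mean reward $r_h$ and, for $h<H$, a transition kernel $p_h$. We write $P_hV(s,a)=\int V\,dp_h(\cdot|s,a)$ and $P_H=0$. As in [3], the reward noise is $1$-subgaussian, and $0\le Q_h^\pi\le1$ for every policy $\pi$.

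**Bellman operators and regret.** Let $\mathcal T_hf=r_h+P_h\max_af(\cdot,a)$. Then $Q_h^\star=\mathcal T_hQ_{h+1}^\star$ and $V_h^\star=\max_aQ_h^\star(\cdot,a)$, with $Q^\star_{H+1}=0$. The environment chooses the initial states $s_1^k$, and the regret is $R_K=\sum_{k\le K}(V_1^\star-V_1^{\pi_k})(s_1^k)$.

**Smooth functions.** Let $\nu_*=\lceil\nu-1\rceil$. The norm $\|f\|_{\mathcal C^\nu}$ is the largest among the sup norms of the derivatives of order at most $\nu_*$ and the $(\nu-\nu_*)$-Hölder constants of those of order $\nu_*$. For functions of $(s,a)$ we take the maximum over $a$. We use Taylor's theorem and the following standard bound, valid for $0<\rho\le1$:

$$|D^{\boldsymbol\alpha}f|\le B\rho^{-|\boldsymbol\alpha|}\ \text{ for all }|\boldsymbol\alpha|\le\lceil\nu\rceil\quad\Longrightarrow\quad\|f\|_{\mathcal C^\nu}\le CB\rho^{-\nu}.\tag{1}$$

Constants $c,C>0$ may change from line to line. They never depend on $H$, $K$, or the frequency $\lambda$ used below.

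**Definition 1** ([1], with finitely many actions). An MDP is *Weakly Smooth* of order $\nu$ with constant $C_{\mathcal T}$ if $\|\mathcal T_hf\|_{\mathcal C^\nu}\le C_{\mathcal T}(\|f\|_{\mathcal C^\nu}+1)$ for all $h$ and $f$.

We call the family *feasible* if, for every $C_{\mathcal T}$, some algorithm has expected regret at most $\mathrm{poly}(H)K^{1-c}$ on all its members.

## 3 The kink norm

**Definition 2.** The *kink norm* of a finite signed measure $\mu$ on $\mathcal S$ is

$$\|\mu\|_\vee=\sup\Big\{\big|\mu\big(\max_af(\cdot,a)\big)\big|:\ \|f\|_{\mathcal C^\nu}\le1\Big\}.$$

Taking $f=(g,0,\dots,0)$ gives $|\mu(g_+)|\le\|\mu\|_\vee\|g\|_{\mathcal C^\nu}$. Hence also $|\mu(g)|\le2\|\mu\|_\vee\|g\|_{\mathcal C^\nu}$.

Smooth test functions detect an oscillation of frequency $\lambda$ at level $\lambda^{-\nu}$. The next two theorems say when kinks do better. They are proved in Appendices A and B.

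**Theorem 1.** *Let $\nu>\nu_d$. There are $\alpha\in(1,\nu)$ and $C$, depending only on $\nu$ and $d$, such that*

$$|\mu(V)|\le CL\big(\lambda^{\alpha-1}\|\mu\|_\vee+\lambda^{-1}\|\mu\|_{\rm TV}\big)$$

*for every $\mu$, every $\lambda\ge1$, and every $L$-Lipschitz $V$ with $|V|\le L$.*

**Theorem 2.** *Let $0<\nu\le\nu_d$. There is $C=C(\nu,d,A)$ with the following property. For each $\lambda\in\{1,2,4,\dots\}$ there are probability measures $\mu_\lambda^\pm$ and a function $w_\lambda:\mathcal S\to[0,1]$ such that*

$$\|\mu_\lambda^+-\mu_\lambda^-\|_\vee\le C\lambda^{-\nu},\qquad\|w_\lambda\|_{\mathcal C^\nu}\le C\lambda^\nu,\qquad\mu_\lambda^+(w_\lambda)=1,\qquad\mu_\lambda^-(w_\lambda)=0.$$

**Where the number comes from.** The following heuristic is not used in the proofs. Rescale so that $\mu$ is white noise on unit cells and $g$ has $\nu$-th derivatives of size one. A kink of slope $\rho^\nu$ can be repeated at spacing $\rho^{\nu/(\nu-1)}$. It can also be shifted by one cell, independently on patches of width $\rho$. Each patch can therefore collect, with the right sign, a noise average of size $\rho^{-(d-1)/2}$. The correlation per unit volume is $\rho^\gamma$, where

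$$\gamma:=\nu-\frac\nu{\nu-1}-\frac{d-1}2.\tag{2}$$

For $\nu>1$, this exponent is increasing in $\nu$ and vanishes at $\nu_d$.

The difficulty in Theorem 1 is that $\mu$ need not look like white noise. Its oscillation may concentrate on a few orientations that change from place to place. We show by an entropy argument that, averaged over the scales $\rho$, no such arrangement is harder to detect than white noise.

## 4 From kinks to regret

**Theorem 3.** *Let $\nu>\nu_d$. In every Weakly Smooth MDP, all the functions $Q_h^\star(\cdot,a)$ are $L_\star$-Lipschitz, where $L_\star$ depends only on $\nu$, $d$ and $C_{\mathcal T}$.*

*Proof.* Suppose $V=V_{h+1}^\star$ is $L$-Lipschitz, with $L\ge1$. Fix $a$ and put $Q=Q_h^\star(\cdot,a)$. For a cube $I\subset\mathcal S$ of side $t\le1$, let $\Pi_I$ be polynomial interpolation of degree $\nu_*$ in each variable, on an equispaced grid in $I$.

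For $s\in I$, the functional $W\mapsto(P_hW-\Pi_IP_hW)(s,a)$ is a signed measure $\mu$ with $\|\mu\|_{\rm TV}\le C$. Since $P_h\max_af=\mathcal T_hf-\mathcal T_h0$, Taylor's theorem gives $\|\mu\|_\vee\le Ct^\nu$. Put $\beta=\nu/\alpha\in(1,\nu)$ and apply Theorem 1 with $\lambda=t^{-\beta}$. As $\|r_h\|_{\mathcal C^\nu}\le C_{\mathcal T}$, we obtain

$$\|Q-\Pi_IQ\|_{L^\infty(I)}\le CLt^\beta.\tag{3}$$

Let $t_i=2^{-i}L^{-1/\beta}$, and take $s\ne s'$ at sup-distance $\rho$. If $\rho>t_0$, then $|Q(s)-Q(s')|\le1\le L^{1/\beta}\rho$. Otherwise choose nested cubes $I_0\supset\dots\supset I_k\ni s,s'$ in $\mathcal S$, of sides $t_i$, with $t_k<2\rho$.

A polynomial of fixed degree bounded by $B$ on a cube of side $t$ is $CB/t$-Lipschitz there. Apply this to $\Pi_{I_0}Q$, and to each $\Pi_{I_{i+1}}Q-\Pi_{I_i}Q$ using (3). The Lipschitz constant of $\Pi_{I_k}Q$ on $I_k$ is then at most

$$C/t_0+C\sum_iLt_i^{\beta-1}\le CL^{1/\beta}.$$

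One more use of (3) gives $|Q(s)-Q(s')|\le C_0L^{1/\beta}\rho$, for some $C_0\ge1$. Maximizing over $a$ preserves this bound. Backward induction concludes the proof with $L_\star=C_0^{\beta/(\beta-1)}$. ∎

We can now state the main result.

**Theorem 4.** *For $d\ge1$ and $2\le A<\infty$, Weakly Smooth MDPs of order $\nu$ are feasible if and only if $\nu>\nu_d$. More precisely:*

1. *If $\nu>\nu_d$, an algorithm that knows $\nu$ and $C_{\mathcal T}$ achieves, with probability at least $1-\delta$,*
$$R_K=\widetilde O\big(\sqrt A\,H^{3/2}K^{\frac{d+1}{d+2}}\big).$$
2. *If $\nu\le\nu_d$, there is $C_{\mathcal T}=C_{\mathcal T}(\nu,d,A)$ such that, for all $H\ge3$ and $K\le2^{d(H-2)-1}$, every algorithm has $\mathbb E R_K\ge K/4$ on some Weakly Smooth MDP with this constant. This holds with a fixed initial state and known deterministic rewards.*

*Proof.* Part 1 follows from Theorem 3 by Q-learning on a grid, as detailed in Appendix C.

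For part 2, let $\lambda_h=2^{H-h}$. For $h\ge3$, take $\mu_h^\pm=\mu_{\lambda_h}^\pm$ and $W_h(s,a)=w_{\lambda_h}(s)$ from Theorem 2. Divide $\mathcal S$ into $N=\lambda_2^d$ equal cubes $I$, and draw an independent uniform action $a_I$ for each. Set

$$W_2(s,a)=\sum_I\mathbf 1\{a=a_I\}\,b_I(s),$$

where $b_I$ is a smooth $[0,1]$-valued bump supported in $I$ and equal to $1$ at its center. Then $\|W_h\|_{\mathcal C^\nu}\le C\lambda_h^\nu$ for all $h\ge2$.

Let $p_1$ be uniform on the $N$ centers, whatever the state and action. Let $r_H=W_H$, let all other rewards vanish, and put

$$p_h(\cdot|s,a)=W_h(s,a)\,\mu_{h+1}^++(1-W_h(s,a))\,\mu_{h+1}^-,\qquad2\le h<H.$$

For these $h$, and with $V=\max_af(\cdot,a)$,

$$\mathcal T_hf=\mu_{h+1}^-(V)+W_h\cdot(\mu_{h+1}^+-\mu_{h+1}^-)(V).$$

Its norm is at most $(1+C\lambda_h^\nu\lambda_{h+1}^{-\nu})\|f\|_{\mathcal C^\nu}\le C\|f\|_{\mathcal C^\nu}$. Also, $\mathcal T_1f$ is constant and $\mathcal T_Hf=W_H$. So the MDP is Weakly Smooth with a constant independent of $H$.

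Backward induction gives $Q_h^\pi=W_h$ for every $\pi$ and $h\ge2$. An episode that reaches the center of $I$ therefore loses $1$ unless the agent plays $a_I$ there. Since $K\le N/2$, the cube reached is new with probability at least $1/2$. In that case $a_I$ is independent of the history, and it is missed with probability at least $1/2$. Averaging over $(a_I)$ proves the claim. ∎

Part 2 needs $C_{\mathcal T}$ to exceed a constant, because $C_{\mathcal T}<1$ keeps $\|Q_h^\star\|_{\mathcal C^\nu}$ bounded for every $\nu$.

## 5 Comparison with related works

**Smooth MDPs.** For Weakly Smooth MDPs, [1] proves regret $\widetilde O(C^HK^{\frac{\nu+3d/2}{2\nu+d}})$, which is sublinear only when $\nu>d/2$. With a generative model, [2] obtains the optimal dependence on the accuracy, again with a factor exponential in $H$. Both papers use a cube of actions, whose dimension is included in their $d$.

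The polynomial-horizon bounds of [3] concern kernels that regularize *every bounded function*. So does the minimax analysis of Sobolev kernel MDPs by Hu and Simchi-Levi [4]. Belomestny [5] studies planning with finitely many actions under Wasserstein non-expansive dynamics, an assumption that directly controls the growth of Lipschitz constants.

Theorem 4 is not a consequence of Mild Smoothness. Take zero rewards and the transition density

$$1+\sum_{i\ge1}b(2^is_1-1)\sin(2^{i^2}\pi s_1')$$

relative to the uniform law. Here $b$ is a smooth $[0,1]$-valued bump supported in $[-1/4,1/4]$, with $b(0)=1$. The $i$-th sine coefficient of a Lipschitz function is $O(2^{-i^2})$, so this MDP is Weakly Smooth of every order $\nu\ge1$. The backup of the $i$-th sine changes by $1/2$ between $s_1=0$ and $s_1=2^{-i}$, so it is not Mildly Smooth of any order.

**Maxima as test functions.** Golowich and Moitra [6] use the fact that linear Bellman completeness also controls the backups of linear combinations of maxima. Bach [7] approximates Lipschitz functions by combinations of flat kinks $(v\cdot s-b)_+$. His bound yields Theorem 1 when $\nu>(d+3)/2$. For $d\ge2$ this range is strictly smaller than ours, and our proof closes the gap with curved kinks.

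**Borrowed tools.** Appendix A uses wave packets [8] and chains of nested slabs around a smooth surface, as in [9]. Its passage between scales is inspired by decoupling [10] and by entropy averages in fractal geometry [11]. Appendix B combines Kolmogorov–Tikhomirov coding [12] with a theorem on roots of smooth functions [13]. The induction in Theorem 3 is of Doeblin–Fortet type [14]. The algorithm of Appendix C is standard [15–17].

## 6 Conclusion

With finitely many actions, Weak Smoothness gives regret polynomial in the horizon exactly when $\nu>\nu_d$. Above the threshold, (3) shows that the optimal values are locally linear in polynomial features, with constants independent of the horizon. This supports the thesis of [3] that local linearity underlies feasibility.

We have not determined the best exponent of $K$ above the threshold, and we have not optimized $L_\star$. The lower bound uses the finiteness of the action set, so we make no claim that $\nu_d$ is the threshold for continuous actions.

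## Appendix A. Above the threshold

### A.1 Reduction to one frequency band

**Proposition 5.** *Let $\nu>\nu_d$. There is $\alpha\in(1,\nu)$ with the following property. Let $\kappa$ be a real even Schwartz function on $\mathbb R^d$ with spectrum in $\{|\xi|_\infty\le1,\ |\xi_i|\ge1/4\}$ for some $i$. Then, for all $\lambda\ge1$, the function*

$$u=\int\kappa(\,\cdot-\lambda s)\,\mu(ds)$$

*satisfies $\|u\|_{L^1}\le C\lambda^\alpha\|\mu\|_\vee$, with $C=C(\nu,d,\kappa)$.*

*Proof of Theorem 1.* Extend $V$ to $\mathbb R^d$ by projecting onto $\mathcal S$. We may assume that $\lambda$ is a power of two. Take an even $\phi\in C_c^\infty(-1,1)$ equal to $1$ on $[-1/2,1/2]$. Let $V_\lambda$ be $V$ filtered by the Fourier multiplier $\prod_i\phi(\xi_i/\lambda)$, so that $\|V-V_\lambda\|_\infty\le CL/\lambda$.

Changing one factor of the multiplier at a time writes $\mu(V_\lambda-V_{\lambda/2})$ as a sum of $d$ terms $\int u(x)V(x/\lambda)\,dx$. Each $u$ is as in Proposition 5, with $\kappa$ independent of $\lambda$. The spectrum of $u$ avoids $[-1/8,1/8]^d$, so $V$ may be replaced by $V-V_{\lambda/8}$ in these integrals. Hence

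$$|\mu(V_\lambda-V_{\lambda/2})|\le CL\lambda^{\alpha-1}\|\mu\|_\vee.$$

Sum over dyadic frequencies. Then add $|\mu(V_1)|\le CL\|\mu\|_\vee$ and $|\mu(V-V_\lambda)|\le CL\|\mu\|_{\rm TV}/\lambda$. ∎

The rest of this appendix proves Proposition 5.

If $d=1$, then $\|u\|_1=\mu(W)$ for $W(s)=\int\kappa(x-\lambda s)\operatorname{sign}u(x)\,dx$, and $\|W\|_{\mathcal C^2}\le C\lambda^2$. Writing $W$ as an affine function plus $\int_{-1}^1W''(b)(s-b)_+\,db$ gives the claim with $\alpha=2$.

**Conventions.** From now on $n=d-1\ge1$. Points of $\mathbb R^d$ are written $(z,\zeta)\in\mathbb R^n\times\mathbb R$, where $\zeta$ is the coordinate $i$. Since $\gamma>0$, we can fix an integer $J\ge2$ with

$$\gamma(J-1)/2\ge3d+\nu+2.\tag{4}$$

Put $M=\lfloor\lambda^{1/(3J)}\rfloor$ and $\varepsilon=\lambda^{-4d}$. Testing $\mu$ against translates of $\kappa$ gives, for every $N$,

$$|u|\le C_N\lambda^\nu\big(1+\operatorname{dist}(\cdot,\lambda\mathcal S)\big)^{-N}\|\mu\|_\vee.\tag{5}$$

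This settles bounded $\lambda$. For large $\lambda$ we normalize $\|u\|_1=1$ and prove

$$\lambda^\nu\|\mu\|_\vee\ge M,\tag{6}$$

which gives the proposition with $\alpha=\nu-1/(3J)$. We may assume $\|\mu\|_\vee\le1$.

Terms $o(1)$ tend to zero as $\lambda\to\infty$, uniformly in $\mu$, with $J$ fixed. Logarithms and Shannon entropies $\mathsf H$ are in base $M$.

### A.2 Test functions

Fix a real even Schwartz function $\psi$ on $\mathbb R$ such that $\hat\psi=1$ on $\{1/4\le|\eta|\le1\}$ and $\hat\psi$ is supported in $\{1/8\le|\eta|\le2\}$. Write $\|g\|_{(\lambda)}=\|g(\lambda\,\cdot)\|_{\mathcal C^\nu(\mathbb R^d)}$.

**Lemma 1.** *If $g,w:\mathbb R^d\to\mathbb R$ and $|w|\le1$, then*

$$\Big|\int u\,w\,\psi(g)\Big|\le C\|\mu\|_\vee\big(1+\|g\|_{(\lambda)}+\|w\|_{(\lambda)}\big).$$

*Proof.* Let $\Psi$ be the Schwartz antiderivative of $\psi$. Choose a Schwartz function $k$ with $\int k(r)e^{ir\omega}dr=i\omega$ for $|\omega|\le2$. Fourier inversion gives

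$$w\,\psi(g)=\int k(r)\Psi(g+rw)\,dr=\iint k(r)\psi'(b)\,(g+rw-b)_+\,db\,dr.$$

Combine this with $\int uF=\int\kappa(x)\,\mu\big(F(x+\lambda\,\cdot)\big)\,dx$ and Definition 2. ∎

### A.3 Plates and boxes

A *plate* is a triple $X=(x,y,q)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$. It specifies a base point $x$ and the affine function $\ell_X(z)=y+q\cdot(z-x)$.

Let $\chi$ be a product of $n$ nonzero, even, smooth, $[0,1]$-valued bumps supported in $[-1/2,1/2]$. For $0\le l<J$, the coefficient of $u$ on a plate of width $M^l$ is

$$u_l(X)=M^{-nl/2}\int u(z,\zeta)\,\chi\Big(\frac{z-x}{M^l}\Big)\,\psi(\zeta-\ell_X(z))\,dz\,d\zeta.$$

For integers $0\le t\le\sigma$, partition the plates into *$(t,\sigma)$-boxes*

$$\{x\in I,\ q\in\Omega,\ y-q_\Omega\cdot x\in Y\}.$$

Here $I,\Omega,Y$ are half-open grid cubes of sides $M^\sigma,M^{-t},M^{\sigma-t}$, and $q_\Omega$ is the lowest corner of $\Omega$. Each box has volume $M^{d(\sigma-t)}$. We write $[X]_{t,\sigma}$ for the box containing $X$, and $[x]_\sigma$ for its cube $I$.

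Call two plates *$(t,\sigma)$-close* if

$$|x-x'|\le M^{\sigma+o(1)},\qquad|q-q'|\le M^{-t+o(1)},\qquad|\ell_X(x)-\ell_{X'}(x)|\le M^{\sigma-t+o(1)}.$$

Plates in the same box are close. Closeness is symmetric, is transitive along chains of bounded length, and persists when $t$ decreases or $\sigma$ increases. Comparing volumes gives the following count.

**(V)** If $t'\le t\le\sigma\le\sigma'$, the plates that are $(t',\sigma')$-close to a given plate meet at most $M^{d(\sigma'-t')-d(\sigma-t)+o(1)}$ of the $(t,\sigma)$-boxes.

Each $(l,l)$-box $P$ has volume one. Choose in it a plate $X$ with $u_l(X)^2\ge\int_Pu_l^2$, and let $\mathcal X_l$ be the set of chosen plates. Define

$$v_l(X)=\Big(\varepsilon^2+\int_Pu_l^2\Big)^{1/2}\le|u_l(X)|+\varepsilon.$$

**Lemma 2.** *Let $l+1<J$. For each $(l,l+1)$-box $B$ there is a finite set $N(B)\subset\mathcal X_{l+1}$ of plates $(l,l+1)$-close to those of $B$, such that*

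$$\sum_{X\in B\cap\mathcal X_l}v_l(X)^2\le C\sum_{X'\in N(B)}v_{l+1}(X')^2.$$

*Proof.* Let $\mathcal W_l$ be the linear map $u\mapsto u_l$. Taking Fourier transforms in $y$ and $\zeta$,

$$\widehat{u_l}(x,\eta,q)=\hat\psi(\eta)M^{-nl/2}\int\chi\Big(\frac{z-x}{M^l}\Big)\hat u(z,\eta)e^{i\eta q\cdot(z-x)}dz.$$

By Plancherel's theorem in $q$ and integration in $x$, the operator $\mathcal W_l^*\mathcal W_l$ is the multiplier $\hat\psi(\eta)^2(2\pi/|\eta|)^n\|\chi\|_2^2$. Define $\tilde\psi$ by multiplying $\hat\psi$ by $(|\eta|/2\pi)^n\|\chi\|_2^{-2}$, and let $\widetilde{\mathcal W}_l$ be the corresponding map. Both maps are bounded on $L^2$ uniformly in $l$ and $M$, and $\widetilde{\mathcal W}_l^*\mathcal W_lu=u$ for our $u$.

Thus $u_l=\mathcal Ku_{l+1}$, where $\mathcal K=\mathcal W_l\widetilde{\mathcal W}_{l+1}^*$ is uniformly bounded on $L^2$. With $\Theta=\psi*\tilde\psi$, its kernel is

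$$\mathcal K(X,X')=M^{-n/2}\int\chi(z)\,\chi\Big(\frac{x-x'+M^lz}{M^{l+1}}\Big)\,\Theta(b+a\cdot z)\,dz,$$

where $a=M^l(q-q')$ and $b=\ell_X(x)-\ell_{X'}(x)$.

The kernel vanishes unless $|x-x'|_\infty\le M^{l+1}$. The function $\Theta$ has Schwartz antiderivatives of every order, so integration by parts bounds the kernel by $C_N(1+|a|)^{-N}$. If $|b|\ge\sqrt n|a|$, the decay of $\Theta$ bounds it by $C_N(1+|b|)^{-N}$. Hence

$$|\mathcal K(X,X')|\le C_N(1+|a|+|b|)^{-N}.$$

Since $|u_{l+1}|\le C$, the region $|a|+|b|>R$ contributes at most $C_NM^nR^{-N}$ to $u_l(X)$, for every $N$. Some $R=M^{o(1)}$ makes this at most $\varepsilon$.

Let $B'$ be the union of the $(l,l)$-boxes whose chosen plate lies in $B$. Let $B''\supset B'$ consist of the plates $X'$ that satisfy $|x-x'|_\infty\le M^{l+1}$ and $|a|+|b|\le R$ for some $X\in B'$. On $B'$ we have $|u_l-\mathcal K(\mathbf 1_{B''}u_{l+1})|\le\varepsilon$. Therefore

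$$\int_{B'}(\varepsilon^2+u_l^2)\le C\int_{B''}(\varepsilon^2+u_{l+1}^2).$$

Take for $N(B)$ the chosen plates of the $(l+1,l+1)$-boxes that meet $B''$. ∎

### A.4 A random sequence of plates

For $q\in[0,1)^n$, the function $u_0(\cdot,\cdot,q)$ is $u$ filtered by the multiplier $\hat\chi(\xi'+\eta q)$, where $\xi=(\xi',\eta)$. Since $\hat\chi>0$ on $[-3,3]^n$, we recover $u$ by convolving with a kernel of uniformly bounded $L^1$ norm. So $\|u_0(\cdot,\cdot,q)\|_1\ge c$.

By (5) and Cauchy–Schwarz, the sum of $v_0$ over the plates of $\mathcal X_0$ with $q\in[0,1)^n$ and $|(x,y)|_\infty\le3\lambda$ is then at least $c$. Draw $X_0$ from these plates with probability proportional to $v_0$. Given $X_l$, draw $X_{l+1}$ from $N([X_l]_{l,l+1})$ with probability proportional to $v_{l+1}^2$.

Write $X_l=(x_l,y_l,q_l)$. For $t\le l$, the plates $X_t$ and $X_l$ are $(t,l)$-close. In particular,

$$|q_l|\le M^{o(1)},\qquad|(x_l,y_l)-(x_0,y_0)|\le M^{l+o(1)}.\tag{7}$$

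Define $\mathsf h(t,\sigma)=\mathsf H([X_t]_{t,\sigma})$. For $t<\sigma$, define also

$$\tau(t,\sigma)=\mathsf H\big([x_t]_{\sigma-1}\,\big|\,[X_t]_{t,\sigma}\big),\qquad D(t,\sigma)=\tau(t,\sigma)+1-\big(\mathsf h(0,\sigma-1)-\mathsf h(0,\sigma)\big).$$

The term $\tau$ lies in $[0,n]$ and the last bracket lies in $[0,d]$, so $|D|\le d$.

By (V), replacing $X_t$ by $X_l$ in the definition of $\tau(t,\sigma)$ changes it by $o(1)$ whenever $t\le l<\sigma$. Moreover, $[X_l]_{l,\sigma}$ determines $[X_l]_{t,\sigma}$ up to $M^{o(1)}$ choices. Since conditioning reduces entropy,

$$D(t,\sigma)\ge D(l,\sigma)-o(1)\qquad(t\le l<\sigma).\tag{8}$$

We use Gibbs' inequality: a random element $Z$ of a finite set with positive weights $w$ satisfies $\mathbb E\log w(Z)+\mathsf H(Z)\le\log\sum w$. Equality holds when the law of $Z$ is proportional to $w$.

**Lemma 3.** *Let $\mathsf a_l=\mathbb E\log v_l(X_l)$. For $l\le U\le2J$,*

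$$\mathsf a_l\ge-\mathsf h(0,l)-dl-\frac12\sum_{\sigma=l+1}^UD(l,\sigma)-o(1).$$

*Proof.* Put $B=[X_j]_{j,j+1}$. Gibbs' inequality, Lemma 2 and the equality case give

$$2\mathsf a_j+\mathsf H(X_j|B)\le\mathbb E\log\sum_{N(B)}v_{j+1}^2+o(1)=2\mathsf a_{j+1}+\mathsf H(X_{j+1}|B)+o(1).$$

Add $\mathsf H(B)$ to both sides. The box $B$ is a function of $X_j$, and $\mathsf H(B|X_{j+1})=o(1)$ by (V). So $2\mathsf a_j+\mathsf H(X_j)$ is nondecreasing in $j$, up to $o(1)$.

The choice of $X_0$ gives $\mathsf a_0+\mathsf H(X_0)\ge-o(1)$. As $\mathsf H(X_j)=\mathsf h(j,j)$, it follows that

$$2\mathsf a_l\ge-\mathsf h(0,0)-\mathsf h(l,l)-o(1).\tag{9}$$

Counting boxes gives three further inequalities:

$$\mathsf h(0,0)\le\mathsf h(0,l)+dl,$$
$$\mathsf h(l,U)\le\mathsf h(0,U)+dl+o(1),$$
$$\mathsf h(l,\sigma-1)\le\mathsf h(l,\sigma)+\tau(l,\sigma)+1.$$

The second is (V). The third holds because, once $I$ is refined, only $M$ choices remain for $Y$. Summing the third over $l<\sigma\le U$ and using the second,

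$$\mathsf h(l,l)\le\mathsf h(0,l)+dl+\sum_{\sigma=l+1}^UD(l,\sigma)+o(1).$$

Insert this and the first inequality into (9). ∎

### A.5 One smooth surface through many plates

Let $\theta=1-1/\nu\in(1/2,1)$. For $0\le l<J$, define

$$T_l=\lfloor l/\theta\rfloor<2J,\qquad t(l,\sigma)=\lceil\nu l-(\nu-1)\sigma\rceil\quad(l\le\sigma\le T_l).$$

Then $0\le t(l,\sigma)\le l$ and $t(l,l)=l$, and $t(l,\sigma)$ is nonincreasing in $\sigma$. For integers $U_l\in[l,2J]$, to be chosen in Section A.6, put

$$\Delta_l=\sum_{\sigma=l+1}^{T_l}D(t(l,\sigma),\sigma)-\frac12\sum_{\sigma=l+1}^{U_l}D(l,\sigma).$$

**Lemma 4.** *For each $0\le l<J$,*

$$\log(\lambda^\nu\|\mu\|_\vee)\ge\gamma l+\Delta_l-d-\nu-o(1).$$

*Proof.* Write $T=T_l$. Give a plate $X$ the labels $I_\sigma=[x]_\sigma$ and $B_\sigma=[X]_{t(l,\sigma),\sigma}$. Let $E$ be the grid cube of side $M^{T+1}$ in $\mathbb R^d$ that contains $(x,y)$.

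*Step 1: selecting plates.* Consider the tree of possible prefixes of the random sequence

$$(E,\ B_T,\ I_{T-1},\ B_{T-1},\ \dots,\ I_l,\ B_l)$$

associated with $X_l$. A leaf determines $X_l$, and we give it the value $v_l(X_l)$. Now work towards the root. A node whose children are indexed by $E$ or by some $I_\sigma$ receives the sum of their values. A node whose children are indexed by some $B_\sigma$ keeps only a child of largest value, and receives that value.

Let $\mathcal Y$ be the set of surviving plates. Two of them with the same $E$ have the same $B_T$. Two of them with the same $E$ and $I_\sigma$ have the same $B_\sigma$.

Apply Gibbs' inequality at the sum nodes, and bound the maximum below by the mean at the others. This gives

$$\log\sum_{\mathcal Y}v_l\ge\mathsf a_l+\mathsf H(E)+\sum_{\sigma=l+1}^T\mathsf H(I_{\sigma-1}\mid E,B_T,\dots,B_\sigma).$$

By (V) and (7), $B_\sigma$ determines the earlier labels up to $M^{o(1)}$ choices. So the $\sigma$-th summand is $\tau(t(l,\sigma),\sigma)+o(1)$. Also, (7) gives $\mathsf H(E)\ge\mathsf h(0,T)-d-o(1)$. By the definition of $D$,

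$$\mathsf h(0,T)+\sum_{\sigma=l+1}^T\tau(t(l,\sigma),\sigma)=\mathsf h(0,l)-(T-l)+\sum_{\sigma=l+1}^TD(t(l,\sigma),\sigma).$$

Lemma 3 now yields

$$\log\sum_{\mathcal Y}v_l\ge-nl-T+\Delta_l-d-o(1).\tag{10}$$

Sort the plates by the residues modulo $3$ of the grid indices of $E,I_T,\dots,I_l$, and keep the class with the largest sum. The number of classes is bounded, so (10) still holds. Now distinct cubes of the same kind have triples with disjoint interiors.

*Step 2: gluing.* For a cube $I$, let $b_I$ be a smooth $[0,1]$-valued cutoff equal to $1$ on the concentric double $2I$ and vanishing outside $3I$. Let $\tilde b_I$ be a similar cutoff between $\frac32I$ and $2I$.

For each pair $(E,I_\sigma)$ occurring in $\mathcal Y$, let $\ell_{E,I_\sigma}$ be the affine function of one plate of $\mathcal Y$ with these labels. Define

$$g(z,\zeta)=\sum_Eb_E(z,\zeta)\Big[\zeta-\ell_{E,I_T}(z)-\sum_{\sigma=l+1}^T\sum_{I_{\sigma-1}}b_{I_{\sigma-1}}(z)\,(\ell_{E,I_{\sigma-1}}-\ell_{E,I_\sigma})(z)\Big],$$

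$$w(z,\zeta)=\sum_{X\in\mathcal Y}\operatorname{sign}(u_l(X))\ \tilde b_{E(X)}(z,\zeta)\,\chi\Big(\frac{z-x}{M^l}\Big).$$

The sums range over labels that occur, and $I_\sigma$ is the parent of $I_{\sigma-1}$.

We bound the norms with (1). The first term of $g$ has amplitude $M^{T+1+o(1)}$ and varies at scale $M^{T+1}\le\lambda$, where $(\nu-1)(T+1)\ge\nu l$. In the term of index $\sigma$, both affine functions come from plates in the same box $B_\sigma$. That term therefore has amplitude

$$O(M^{\sigma-t(l,\sigma)})\le O(M^{\nu(\sigma-l)}),$$

and it varies at scale $M^{\sigma-1}$. The function $w$ has amplitude at most $1$ and varies at scale $M^l$. Supports are disjoint at each of the boundedly many levels, so

$$1+\|g\|_{(\lambda)}+\|w\|_{(\lambda)}\le\lambda^\nu M^{\nu-\nu l+o(1)}.\tag{11}$$

*Step 3: testing.* On the support of the $X$-term of $w$, we have $(z,\zeta)\in2E$ and $z\in2I_l\subset2I_\sigma$ for all $\sigma$. The sum defining $g$ telescopes there to $\zeta-\ell_X(z)$.

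Wherever the factor $\chi$ is nonzero and $\tilde b_E\ne1$, (7) gives $|\zeta-\ell_X(z)|\ge M^{T+1}/8$. The decay of $\psi$ therefore lets us remove $\tilde b_E$ at a cost $O(\lambda^{-N})$, for any $N$. Since $|\mathcal Y|\le C\lambda^d$,

$$\int u\,w\,\psi(g)=M^{nl/2}\sum_{\mathcal Y}|u_l|+O(\lambda^{-N}).$$

As $|\Delta_l|\le3dJ$, (10) gives $\sum_{\mathcal Y}v_l\ge\lambda^{-2d-o(1)}$. This dominates both $|\mathcal Y|\varepsilon$ and the error term. So the integral is at least $\frac12M^{nl/2}\sum_{\mathcal Y}v_l$. Lemma 1, (10) and (11) now give

$$\log(\lambda^\nu\|\mu\|_\vee)\ge\nu l-\frac{nl}2-T+\Delta_l-d-\nu-o(1).$$

Finally, use $T\le\nu l/(\nu-1)$ and (2). ∎

### A.6 Averaging over the scales

A single $\Delta_l$ may be very negative, but its terms can be matched with terms from other widths.

Let $\bar\sigma=\min\{\sigma,J\}$ and $\varphi(\sigma)=2\theta\sigma-\bar\sigma$. Since $2\theta>1$, the function $\varphi$ is nonnegative and increasing. Let $U_l$ be the largest integer with $\varphi(U_l)\le l$. Then $l\le U_l<J/\theta<2J$.

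Fix $1\le\sigma<J/\theta$. In $\sum_{l<J}\Delta_l$, the terms with second argument $\sigma$ are

$$\sum_{\theta\sigma\le l<\bar\sigma}D(t(l,\sigma),\sigma)-\frac12\sum_{\varphi(\sigma)\le l'<\bar\sigma}D(l',\sigma).\tag{12}$$

For $l$ in the first sum, $\nu>2$ gives $t(l,\sigma)\le2l-\sigma\le2l-\bar\sigma$. By (8),

$$D(t(l,\sigma),\sigma)\ge\tfrac12D(2l-\bar\sigma,\sigma)+\tfrac12D(2l-\bar\sigma+1,\sigma)-o(1).$$

As $l$ varies, the indices on the right cover each integer from $2\lceil\theta\sigma\rceil-\bar\sigma$ to $\bar\sigma-1$ exactly once. They all belong to the second sum in (12), and they miss at most two of its indices. Thus (12) is at least $-d-o(1)$, and

$$\sum_{l<J}\Delta_l\ge-2dJ-o(1).$$

Averaging Lemma 4 over $l$ and using (4),

$$\log(\lambda^\nu\|\mu\|_\vee)\ge\gamma(J-1)/2-3d-\nu-o(1)\ge2-o(1).$$

This proves (6), and with it Proposition 5. ∎

## Appendix B. At and below the threshold

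It suffices to prove Theorem 2 for $\nu=\nu_d$. Indeed, let $\nu<\nu_d$ and $\|f\|_{\mathcal C^\nu}\le1$. Gluing Taylor polynomials with a partition of unity at scale $1/\lambda$ gives $\tilde f$ with

$$\|f-\tilde f\|_\infty\le C\lambda^{-\nu},\qquad\|\tilde f\|_{\mathcal C^{\nu_d}}\le C\lambda^{\nu_d-\nu}.$$

The bound on the kink norm therefore transfers to $\nu$. The function $w_\lambda$ constructed below satisfies its bound for every order. So assume $\nu=\nu_d$, which means $\gamma=0$.

### B.1 The measures

Rescale $\mathcal S$ to $[0,\lambda]^d$ and divide it into unit cells. Let $k=\lceil\nu\rceil$. For a cell $c$, let $x_c$ be its lowest corner plus $(1/4,\dots,1/4)$, and define

$$\mu_c=2^{1-k}\sum_{i=0}^k(-1)^i\binom ki\delta_{x_c+ie_1/(2k)}.$$

This measure annihilates polynomials of degree at most $\nu_*$. Its positive and negative parts both have mass one.

Given signs $\epsilon_c$, let $\mu_\lambda^\pm$ be the positive and negative parts of $\lambda^{-d}\sum_c\epsilon_c\mu_c$. All atoms are $1/(2k)$-separated, so a sum of disjoint bumps provides $w_\lambda$.

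After rescaling the test functions, it remains to find signs such that

$$\Big|\sum_c\epsilon_cF_c\Big|\le C\lambda^d,\qquad F_c:=\mu_c(\max_ag_a).\tag{13}$$

This must hold whenever $|D^{\boldsymbol\alpha}g_a|\le\lambda^{\nu-|\boldsymbol\alpha|}$ for $|\boldsymbol\alpha|\le\nu_*$ and the top-order Hölder constants are at most one.

If $d=1$, then $\nu=2$. The function $\max_ag_a+x^2/2$ is convex, with slopes $O(\lambda)$. Its second differences on disjoint intervals are nonnegative and sum to $O(\lambda)$. Thus $\sum_c|F_c|\le C\lambda$, and any signs work.

From now on $d\ge2$, so $\nu>2$.

### B.2 Counting kinks

We use the following consequence of the main theorem of Ghisi and Gobbino [13].

**Fact.** *If $r>1$ and $f\in\mathcal C^r([0,1])$ is real-valued, then $|f|^{1/r}$ has total variation at most $C_r\|f\|_{\mathcal C^r}^{1/r}$.*

For $j\ge0$, put $G_j=2^{j\nu}$ and $m_j=G_j^{1/(\nu-1)}$. Call a closed dyadic cube $I$ *$j$-heavy* if some difference $g=g_a-g_b$ has a zero in $I$ and satisfies $\max_i\sup_I|\partial_ig|\ge4G_j$. Ancestors of $j$-heavy cubes are $j$-heavy.

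**Lemma 5.** *There are numbers $\mathcal N_j\ge0$, depending on $(g_a)$, with $\sum_jm_j\mathcal N_j\le C\lambda^d$, such that there are at most $C\rho^{1-d}\mathcal N_j$ cubes of any given side $\rho\le m_j$ that are $j$-heavy.*

*Proof.* Fix a difference $g$, a direction $i$, and a segment crossing $[0,\lambda]^d$ in that direction. For $G$ a power of two, let $n(G)$ count the components of $\{|\partial_ig|>G/2\}$ in the segment on which $|\partial_ig|$ reaches $G$.

By the Fact, $|\partial_ig|^{1/(\nu-1)}$ has variation at most $C\lambda$ on the segment. Each counted component, unless it is the whole segment, contains a passage of $|\partial_ig|$ between $G/2$ and $G$. These ranges have disjoint interiors for different $G$. Also, $n(G)=0$ when $G>2\lambda^{\nu-1}$. Hence

$$\sum_GG^{1/(\nu-1)}n(G)\le C\lambda.$$

Let $\mathcal N(G)$ be the integral of $n(G)$ over all parallel segments, summed over directions and differences. Put $\mathcal N_j=\sum_{G\ge G_j}\mathcal N(G)$. Summing a geometric series gives $\sum_jm_j\mathcal N_j\le C\lambda^d$.

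Now let $I$ be $j$-heavy, of side $\rho\le m_j$, with witness $g$. Choose the power of two $G$ with $2G\le\max_i\sup_I|\partial_ig|<4G$. Then $G\ge G_j\ge\rho^{\nu-1}$. Taylor's theorem and equivalence of norms on polynomials give

$$|D^2g|\le C(G/\rho+\rho^{\nu-2})\le CG/\rho\quad\text{on }I.$$

So, for some $i$, a fixed fraction of $I$ lies in the set

$$\{|\partial_ig|\ge G,\ |g|\le4dG\rho\}.$$

On each counted component, $g$ is monotone with slope at least $G/2$ in absolute value. The set above therefore meets each segment in length at most $C\rho\,n(G)$. So at most $C\rho^{1-d}\mathcal N(G)$ cubes have this value of $G$. Sum over $G\ge G_j$. ∎

### B.3 Choosing the signs

**Cells that are not heavy.** Suppose the unit cell $c$ is not $j$-heavy, and let $a$ be a maximizing action at some point of $c$. If $g_b-g_a$ is positive somewhere in $c$, it has a zero in $c$, so it is at most $4dG_j$ throughout $c$. Taylor's theorem gives $|\mu_c(g_a)|\le C$. Hence $|F_c|\le C_1G_j$.

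**Quantization.** On each dyadic cube $I$ of side $\rho\ge1$, take the Taylor polynomial of $g_a$ at the center. Round its coefficient of multi-index $\boldsymbol\alpha$ to a multiple of $\rho^{\nu-|\boldsymbol\alpha|}$, and call the result $\pi_{I,a}$. Then

$$|D^{\boldsymbol\alpha}(g_a-\pi_{I,a})|\le C\rho^{\nu-|\boldsymbol\alpha|}\quad\text{on }I,\qquad|\boldsymbol\alpha|\le\nu_*.$$

Given the polynomials of the parent cube, there are therefore only boundedly many possibilities for those of $I$. There are also only boundedly many for the root $[0,\lambda]^d$.

For $2^j\le\lambda$, let $I$ be the cube of side $2^j$ containing $c$. The number $\mu_c(\max_a\pi_{I,a})$ is within $C_2G_j$ of $F_c$. Let $F_c^j$ be this number if its modulus exceeds $(C_1+C_2)G_j$, and zero otherwise.

Then $|F_c-F_c^j|\le CG_j$, and $F_c^j=0$ unless $c$ is $j$-heavy. When $2^j=\lambda$, no cell is $j$-heavy. Thus

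$$F=(F-F^0)+\sum_{2^j<\lambda}Y^j,\qquad Y^j:=F^j-F^{j+1}.$$

The term $F-F^0$ contributes at most $C\lambda^d$ to (13). Lemma 5 with $\rho=1$ gives $\|Y^j\|_2^2\le CG_j^2\mathcal N_j$.

**The union bound.** Form the tree of cubes of side at least $2^j$ that contain a $j$-heavy unit cell, and label each cube with its polynomials. If the tree is empty, then $Y^j=0$. Otherwise the labelled tree determines $j$ and $Y^j$.

Over all choices of $(g_a)$ and $j$, there are at most $C^e$ labelled trees with $e$ nodes. Apply Hoeffding's inequality to independent uniform signs, and take a union bound over all trees. This gives one choice of signs such that

$$|\langle\epsilon,Y\rangle|\le C\sqrt e\,\|Y\|_2$$

for every $e\ge1$ and every vector $Y$ determined by a tree with $e$ nodes.

Define

$$\omega_j=m_j\mathcal N_j+\lambda^d(2^j/m_j)^{d-1},\qquad\text{so that}\qquad\sum_j\omega_j\le C\lambda^d.$$

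Count the cubes of side at most $m_j$ by Lemma 5, and the larger ones by volume. Since $d\ge2$, the $j$-th tree has at most

$$C2^{-j(d-1)}\mathcal N_j+C(\lambda/m_j)^d=C2^{-j(d-1)}\omega_j/m_j$$

nodes. Therefore

$$|\langle\epsilon,Y^j\rangle|\le CG_j\,2^{-j(d-1)/2}\,\omega_j/m_j=C2^{j\gamma}\omega_j=C\omega_j.$$

Summing over $j$ proves (13), and with it Theorem 2. ∎

## Appendix C. Regret bound

We prove part 1 of Theorem 4 by the argument of [15–17].

**Algorithm.** Divide $\mathcal S$ into $m^d$ equal cubes. A *cell* is a cube paired with an action, so there are $N=Am^d$ cells. By Theorem 3, $Q_h^\star$ oscillates by at most $\omega=2L_\star/m$ on each cell.

Maintain functions $\bar Q_h$ that are constant on cells and initially equal to $1$. Put $\bar V_h=\max_a\bar Q_h(\cdot,a)$ and $\bar V_{H+1}=0$, and act greedily.

Group the visits to each cell at each step into consecutive batches of sizes $e_1=H$ and $e_{i+1}=\lfloor(1+1/H)e_i\rfloor$. At each visit, record the observed reward plus $\bar V_{h+1}(s_{h+1})$. After an episode that completes a batch of size $e$, set $\bar Q_h$ on that cell to the batch mean plus $\omega+b/\sqrt e$, clipped to $[0,1]$. Here $b=C\sqrt{\log(2NHK/\delta)}$.

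**Optimism.** The observed reward plus $V_{h+1}^\star(s_{h+1})-Q_h^\star(s_h,a_h)$ is a subgaussian martingale difference. With probability at least $1-\delta/2$, its mean over every completed batch of size $e$ is at most $b/\sqrt e$ in modulus.

On this event, induction over the updates gives $\bar Q_h\ge Q_h^\star$. At a visit in batch $i+1$, it also gives

$$(\bar Q_h-Q_h^\star)(s_h,a_h)\le2\omega+\frac{2b}{\sqrt{e_i}}+\frac1{e_i}\sum_{k\in\text{batch }i}(\bar V_{h+1}^k-V_{h+1}^\star)(s_{h+1}^k),\tag{14}$$

where $\bar V^k$ denotes the values used in episode $k$.

**Summation.** Define the nonnegative quantities

$$O_h=\sum_k(\bar V_h^k-V_h^\star)(s_h^k),\qquad\Gamma_h=\sum_k\big(V_h^\star(s_h^k)-Q_h^\star(s_h^k,a_h^k)\big).$$

Since actions are greedy, $O_h+\Gamma_h$ is the sum over episodes of the left side of (14). First batches contribute at most $\min\{NH,K\}\le\sqrt{NHK}$. Each cell has $O(H\log2K)$ batches, and $e_{i+1}/e_i\le1+1/H$. Cauchy–Schwarz therefore gives

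$$O_h+\Gamma_h\le(1+1/H)\,O_{h+1}+2\omega K+\widetilde O(\sqrt{NHK}).$$

Multiply by $(1+1/H)^{h-1}$ and sum over $h$, using $O_{H+1}=0$:

$$\sum_h\Gamma_h=\widetilde O\big(H\omega K+H\sqrt{NHK}\big).$$

The regret of episode $k$ is the conditional expectation of its contribution to $\sum_h\Gamma_h$, and that contribution lies in $[0,H]$. By Azuma's inequality, with probability at least $1-\delta/2$,

$$R_K\le\sum_h\Gamma_h+CH\sqrt{K\log(2/\delta)}.$$

Choosing $m=\lceil K^{1/(d+2)}\rceil$ completes the proof. ∎
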